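\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title[Iterated asymmetric linkages]{Iterated asymmetric linkages: convergence in total variation and its worst-case speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc and Omladi\v{c} \cite{KKMO} proved that the iterates of the bivariate reflected maxmin (RMM) transformation converge pointwise, and they computed the limit. We strengthen this theorem in three ways. (1) In every dimension and for all admissible generators, the iterates converge in total variation, uniformly in the starting copula. (2) We determine the largest distance from the limit after $n$ steps, taken over all starting copulas, up to factors that depend only on the dimension. This is done both for total variation and for the uniform metric. (3) If every nonzero generator has a left derivative at its first positive zero, we find the exponential rate of these distances in closed form, and their exact order when the decay is subexponential. The results carry over to the maxmin transformation.
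\end{abstract}

\keywords{Copula; shock models; reflected maxmin copulas; total variation; rate of convergence; coupling}
\subjclass[2020]{Primary: 60E05; Secondary: 62H05, 60J05}

\maketitle

\section{Introduction}

Shock models explain the dependence between the components of a system by an event that affects all of them. Their study goes back to Marshall and Olkin \cite{MaOl}, and their description by copulas to Marshall \cite{Mars}. Durante, Girard and Mazo \cite{DuGiMa} let a global shock act on components that are already dependent, so that the shock becomes a transformation of copulas. It is then natural to ask what repeated shocks do to the initial dependence, and how quickly.

We are mainly concerned with shocks that help some components and harm the others. In the basic example a shock $Z$, independent of $(X_1,X_2)$, produces the pair
\[
(\max(X_1,Z),\min(X_2,Z)).
\]
For independent $X_1,X_2$ this gives the maxmin copulas of Omladi\v{c} and Ru\v{z}i\'{c} \cite{OmRu}. Dependent components were treated in \cite{DuOmOrRu}. Ko\v{s}ir and Omladi\v{c} \cite{KoOm} flipped one variable and obtained the more symmetric \emph{reflected maxmin} (RMM) copulas.

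Our starting point is the paper \cite{KKMO}, which defines the RMM transformation in every dimension. Its main theorem \cite[Theorem 8]{KKMO} says that in dimension two the iterates converge pointwise to an explicit copula. For copulas, pointwise and uniform convergence are the same. Neither controls densities, singular components or conditional distributions, since the singular shuffles of \cite{MiShTa} are uniformly dense among bivariate copulas. The theorem also gives no rate. Its authors point out that the transformation is not a contraction, and they examine the speed numerically.

Our main result, Theorem \ref{thm:main}, gives convergence in total variation in every dimension, with no extra assumption on the generators. It also identifies the worst-case error after $n$ steps, up to factors depending only on the dimension. In the uniform metric this error is an explicit maximum, and in total variation it is an explicit integral. The two differ by at most a logarithmic factor, which can occur. When each nonzero generator has a left derivative at its first positive zero, Theorems \ref{thm:rate} and \ref{thm:slow} evaluate these expressions. Three mechanisms compete in the exponential rate, and each can be the dominant one.

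Some of the ingredients are known. The RMM transformation is a case of Liebscher's product construction \cite{Lieb}. Arbel, Crispino and Girard \cite{ArCrGi} studied finite iterates of that construction and their representation by maxima. The corresponding Markov chain is of max-autoregressive type \cite{Alp}. For the linear multivariate chain, Ferreira and Ferreira \cite{FeFe} expressed the stationary law as an infinite product and studied mixing. Our formula for the limit is of the same kind, and we claim little novelty for it. We reach it by composing the shocks in reverse order, a standard idea \cite{DiFr,PrWi}. The main contribution is the pair of matching bounds and their evaluation, for which we know of no precedent. They rest on the fact that all copulas have the same margins, so that a trace of the starting copula survives only if \emph{two} components escape the shocks together.

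Section \ref{sec:shocks} gives the stochastic representation of the iterates. Section \ref{sec:iteration} contains the main theorem, and Section \ref{sec:speed} the explicit rates. In Section \ref{sec:properties} we treat densities, singular components and conditional distributions, and translate the results to maxmin copulas.

\section{Reflected maxmin copulas for repeated shocks}\label{sec:shocks}

Fix $d\geqslant2$. Throughout, the \emph{generators} $f_1,\dots,f_d\colon[0,1]\to[0,1]$ satisfy the conditions of \cite{KoOm,KKMO}:
\begin{description}
\item[(G1)] $f_i(0)=f_i(1)=0$;
\item[(G2)] $t+f_i(t)$ is nondecreasing on $[0,1]$;
\item[(G3)] $f_i^*(t)=f_i(t)/t$ is nonincreasing on $(0,1]$.
\end{description}
For $t>0$ put
\[
h_i(t)=t+f_i(t),\qquad s_i(t)=\frac{t}{h_i(t)}=\frac1{1+f_i^*(t)}.
\]
These functions are positive, nondecreasing and equal to $1$ at $t=1$. Their product is continuous, so neither has a jump. We extend both to $t=0$ \emph{by continuity}; the identity $h_i(t)s_i(t)=t$ then holds on $[0,1]$. The $n$-th iterate of $h_i$ is denoted by $h_i^n$. We write $h^n(u)=(h_1^n(u_1),\dots,h_d^n(u_d))$, and similarly $s(u)$. Maxima $\vee$ and inequalities between vectors are taken coordinatewise, and $x_+=\max\{x,0\}$.

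Let $1\leqslant p<d$. The RMM transformation with $p$ maxima and $d-p$ minima \cite[Theorem 14]{KKMO} sends a copula $C$ to the copula given on $(0,1]^d$ by
\[
C(h(u))\max\Bigl\{0,\min_{i\leqslant p<j}\frac{u_iu_j-f_i(u_i)f_j(u_j)}{h_i(u_i)h_j(u_j)}\Bigr\}.
\]
Here $C$ is the already reflected copula, which is called $C^\sigma$ in \cite{KKMO}. The fraction equals $s_i(u_i)+s_j(u_j)-1$. Hence the transformation has the form
\begin{equation}\label{eq:T}
TC(u)=C(h(u))\,D(s(u)),\qquad u\in[0,1]^d,
\end{equation}
where
\begin{equation}\label{eq:D}
D(x)=\Bigl(\min_{i\leqslant p}x_i+\min_{j>p}x_j-1\Bigr)_+
\end{equation}
is the copula of $(U,\dots,U,1-U,\dots,1-U)$ for a uniform variable $U$. If some $u_i=0$, then one of the two factors in \eqref{eq:T} vanishes, as it should.

From now on $T$ is given by \eqref{eq:T} with an \emph{arbitrary} $d$-copula $D$. The examples and Corollary \ref{cor:maxmin} refer to the RMM case \eqref{eq:D}. The choice $D(x)=\min_ix_i$ gives shocks of Marshall type.

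Define the thresholds
\[
\alpha_i=\min\{t\in[0,1]:s_i(t)=1\},\qquad \alpha=(\alpha_1,\dots,\alpha_d).
\]
Thus $\alpha_i=0$ if $f_i\equiv0$, and otherwise $\alpha_i$ is the first positive zero of $f_i$. The following facts are essentially \cite[Lemmas 5 and 6]{KKMO}.

\begin{lemma}\label{lem:gen}
We have $h_i(t)=t$ for $t\geqslant\alpha_i$, and $t<h_i(t)\leqslant\alpha_i$ for $0<t<\alpha_i$. For $t>0$,
\[
h_i^n(t)\uparrow t\vee\alpha_i\qquad\text{and}\qquad\prod_{k=0}^{n-1}s_i(h_i^k(t))=\frac{t}{h_i^n(t)}.
\]
\end{lemma}

\begin{proof}
The first sentence follows from $h_i(t)s_i(t)=t$ and monotonicity. An orbit is nondecreasing, so by continuity it converges to a fixed point, which must be $t\vee\alpha_i$. The product telescopes.
\end{proof}

Induction on \eqref{eq:T} gives
\begin{equation}\label{eq:Tn}
T^nC(u)=C(h^n(u))\,H_n(u),\qquad H_n(u)=\prod_{k=0}^{n-1}D\bigl(s(h^k(u))\bigr).
\end{equation}
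Each factor of $H_n$ is the distribution function (d.f.) of a random vector in $[0,1]^d$, possibly with mass on the faces $u_i=0$. Let $V^0,V^1,\dots$ be independent vectors with these d.f.'s. For $1\leqslant n\leqslant\infty$, the vector
\[
Z^n=\sup_{k<n}V^k
\]
has d.f.\ $H_n$ and satisfies $Z^n\leqslant\alpha$ almost surely. Let $X$ have d.f.\ $C$ and be independent of all the $V^k$. Put
\[
\chi_{n,i}(x)=\min\{t\in[0,1]:h_i^n(t)\geqslant x\},\qquad Y^n=\chi_n(X)\vee Z^n,
\]
where $\chi_n$ acts coordinatewise. This is the representation by maxima used in \cite{Lieb,ArCrGi}.

\begin{lemma}\label{lem:rep}
The d.f.\ of $Y^n$ is $T^nC$, and it is a copula. Moreover,
\begin{equation}\label{eq:rep}
Y^n=\chi_n\bigl(X\vee h^n(Z^n)\bigr)\vee Z^n,\qquad h^n(Y^n)=X\vee h^n(Z^n).
\end{equation}
\end{lemma}

\begin{proof}
The inequality $\chi_n(x)\leqslant u$ is equivalent to $x\leqslant h^n(u)$. So the d.f.\ of $Y^n$ is \eqref{eq:Tn}, and its margins are uniform by Lemma \ref{lem:gen}. The first identity follows from $\chi_n(h^n(z))\leqslant z$. The second follows from $h^n(\chi_n(x))=x\vee h^n(0)$, which holds by continuity.
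\end{proof}

\section{Iterating reflected maxmin copulas in total variation}\label{sec:iteration}

We first identify the limit. Then we bound the distance to it from above and from below.

\begin{proposition}\label{prop:limit}
Let $\overline Y_i=X_i$ if $X_i>\alpha_i$, and $\overline Y_i=Z_i^\infty$ otherwise. Almost surely, $Z^n=Z^\infty$ and $Y^n=\overline Y$ for all large $n$, and $h^n(Z^n)\to\alpha$. The d.f.\ of $\overline Y$ is the copula
\begin{equation}\label{eq:limit}
\overline C(u)=C(u\vee\alpha)\prod_{k=0}^\infty D\bigl(s(h^k(u))\bigr).
\end{equation}
It satisfies $T\overline C=\overline C$, and $\overline C(u)=C(u)$ for $u\geqslant\alpha$.
\end{proposition}

\begin{proof}
If $\alpha_i=0$, then $Z_i^n=0$ and $Y_i^n=X_i$ for all $n$. Let $\alpha_i>0$. For $0<t\leqslant\alpha_i$, Lemma \ref{lem:gen} gives
\[
\PP\Bigl(\sup_{k\geqslant n}V_i^k\leqslant t\Bigr)=\frac{h_i^n(t)}{\alpha_i}.
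\]
Taking $n=0$ shows that $Z_i^\infty$ is uniform on $[0,\alpha_i]$, hence almost surely positive. Letting $n\to\infty$ shows that $V_i^k\to0$ almost surely. So the supremum $Z_i^\infty$ is attained, $Z_i^n=Z_i^\infty$ for large $n$, and $h_i^n(Z_i^n)\to\alpha_i$.

If $X_i<\alpha_i$, then eventually $X_i\leqslant h_i^n(Z_i^n)$, so that $Y_i^n=Z_i^n=Z_i^\infty$. If $X_i>\alpha_i$, then $Y_i^n=\chi_{n,i}(X_i)=X_i$ for all $n$. Thus $Y^n=\overline Y$ eventually, and $\overline Y$ has uniform margins.

Almost surely, $\overline Y\leqslant u$ holds exactly when $X\leqslant u\vee\alpha$ and $Z^\infty\leqslant u$. This proves \eqref{eq:limit}. The product equals $1$ for $u\geqslant\alpha$. Finally, $T^nC\to\overline C$ pointwise and $T$ commutes with pointwise limits, so $T\overline C=\overline C$.
\end{proof}

\textbf{Remark.} In the bivariate RMM case we have
\[
D(s(u))=s_1(u_1)s_2(u_2)\bigl(1-f_1^*(u_1)f_2^*(u_2)\bigr)_+.
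\]
The factors $s_i$ telescope, and \eqref{eq:limit} reduces to the four corner formulas of \cite[Lemma 7 and Theorem 8]{KKMO}.\qed

\medskip
Let $\mu_C$ be the probability measure with d.f.\ $C$, and let
\[
\TV(C,C')=\sup_G|\mu_C(G)-\mu_{C'}(G)|,
\]
where $G$ runs over Borel sets. The worst-case errors after $n$ steps are
\[
\Delta_n^\infty=\sup_C\|T^nC-\overline C\|_\infty,\qquad\Delta_n^\TV=\sup_C\TV(T^nC,\overline C),
\]
where $C$ runs over all $d$-copulas. Both will be governed by the continuous nonincreasing function
\[
m(x)=\max_{i\ne j}\min\{(\alpha_i-x_i)_+,\,1-x_j\},\qquad x\in[0,1]^d,
\]
through the quantities
\begin{align*}
A_n&=\max_{u\in[0,1]^d}m(h^n(u))\,H_n(u),\\
B_n&=\int_{[0,1]^d}m(h^n(u))\,dH_n(u)=\EE\,m(h^n(Z^n)).
\end{align*}
These depend only on the generators and on $D$. When all $\alpha_i=1$, the value $m(x)$ is the second largest of the numbers $1-x_i$.

\begin{lemma}\label{lem:coupling}
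Let the copulas $C$ and $C'$ agree on $\{u:u\geqslant\alpha\}$, and let $x\in[0,1]^d$. Then $|C(x)-C'(x)|\leqslant d\,m(x)$, and there are vectors $X,X'$ with d.f.'s $C,C'$ such that
\[
\PP(X\vee x\ne X'\vee x)\leqslant2d\,m(x).
\]
\end{lemma}

\begin{proof}
If a Borel function has the same law under $\mu_C$ and $\mu_{C'}$, we can make it take the same value at $X$ and $X'$. To do so, draw that value first, and then draw $X$ and $X'$ from their conditional laws. We use this in two ways.

Suppose first that $(\alpha_i-x_i)_+\leqslant m(x)$ for all $i$. By hypothesis $X\vee\alpha$ and $X'\vee\alpha$ have the same law, so we make them equal. Then $X_i\neq X_i'$ forces $X_i,X_i'\leqslant\alpha_i$. Put $I_i=(x_i,\alpha_i]$, which may be empty.

Otherwise $\alpha_l-x_l>m(x)$ for some $l$. The definition of $m$ then gives $1-x_j\leqslant m(x)$ for all $j\ne l$. Since $X_l$ and $X_l'$ are both uniform, we make them equal. Put $I_l=\emptyset$ and $I_j=(x_j,1]$ for $j\ne l$.

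In both cases each $I_i$ has length at most $m(x)$, and $X_i\vee x_i>X_i'\vee x_i$ implies $X_i\in I_i$. Hence
\[
\PP(X\vee x\not\leqslant X'\vee x)\leqslant d\,m(x).
\]
This event contains $\{X'\leqslant x,\ X\not\leqslant x\}$, so $C'(x)-C(x)\leqslant d\,m(x)$. The same estimates hold with $X$ and $X'$ exchanged, and both claims follow.
\end{proof}

\begin{lemma}\label{lem:lowersup}
For every $n\geqslant1$ we have $\Delta_n^\infty\geqslant A_n/4$.
\end{lemma}

\begin{proof}
We may assume that $A_n>0$. Let the maximum be attained at $u$, and put $t=m(h^n(u))$. There are $i\ne j$ with $h_i^n(u_i)\leqslant\alpha_i-t$ and $h_j^n(u_j)\leqslant1-t$. By continuity there is $v\geqslant u$ such that $x=h^n(v)$ has
\[
x_i=\alpha_i-t/2,\qquad x_j=1-t/2,\qquad x_l=1\quad(l\ne i,j).
\]
Let $U$ be uniform on $(0,1)$. Put $X_i=(\alpha_i-U)\bmod1$ and $X_l=1-U$ for all $l\ne i$. Let $X'$ equal $X$, except that $X_i'=U$ on the event $U<\alpha_i$. The d.f.'s $C,C'$ of these vectors are copulas. They have the same limit \eqref{eq:limit}, because $X\vee\alpha=X'\vee\alpha$.

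The event $X_j>x_j$ is the event $U<t/2$. Since $t\leqslant\alpha_i$, on this event $X_i'\leqslant x_i<X_i$. Therefore $C(x)=x_i$ and $C'(x)=x_i-t/2$, and
\[
T^nC(v)-T^nC'(v)=\tfrac t2H_n(v)\geqslant\tfrac12A_n.
\]
One of the two iterates is thus at distance at least $A_n/4$ from the common limit.
\end{proof}

For total variation we use a mixture of countable shuffles, in the spirit of \cite{MiShTa}. Their supports are placed so that the limit does not charge them.

\begin{lemma}\label{lem:lowertv}
There is a copula $C$ such that, for every $n\geqslant1$, the measure $\mu_{T^nC}$ gives mass at least $B_n/8$ to a $\mu_{\overline C}$-null set.
\end{lemma}

\begin{proof}
For $\xi\in[0,1)$ define $R_\xi\colon(0,1)\to(0,1)$ by
\[
R_\xi\bigl(2^{-k}(1+y)\bigr)=2^{-k}\bigl(1+((y+\xi)\bmod1)\bigr),\qquad k\geqslant1,\ 0\leqslant y<1.
\]
This bijection preserves Lebesgue measure and satisfies $R_\xi(t)<2t$. Let $U$ be uniform. Independently of $U$ and of each other, let $c_i$ be $\alpha_i$ or $1$ according to a fair coin. For $\tau\in[0,1)^d$ put
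\[
X_i=(c_i-R_{\tau_i}(U))\bmod1.
\]
The d.f.\ $C_\tau$ of $X$ is a copula. We construct $Y^n$ and $\overline Y$ from this $X$. For $i\ne j$ let
\[
\Gamma_\tau^{ij}=\bigl\{(\alpha_i-R_{\tau_i}(y),\,1-R_{\tau_j}(y)):0<y<1\bigr\},
\]
a countable union of segments. Let $N_\tau$ be the Borel set of those $x\in[0,1]^d$ for which $(x_i,x_j)\in\Gamma_\tau^{ij}$ for some $i\ne j$.

Condition on $h^n(Z^n)=w$, and suppose that $t=m(w)>0$ is attained at the pair $(i,j)$. With probability at least $t/8$ we have $c_i=\alpha_i$, $c_j=1$ and $U<t/2$. In that case
\[
X_i=\alpha_i-R_{\tau_i}(U)>w_i,\qquad X_j=1-R_{\tau_j}(U)>w_j,
\]
so $h^n(Y^n)\in N_\tau$ by \eqref{eq:rep}. Hence, for all $\tau$ and $n$,
\[
\PP(h^n(Y^n)\in N_\tau)\geqslant B_n/8.
\]

It remains to find $\tau$ such that $\PP(h^n(\overline Y)\in N_\tau)=0$ for all $n$. Suppose that $(h_i^n(\overline Y_i),h_j^n(\overline Y_j))\in\Gamma_\tau^{ij}$. Then $\overline Y_i<\alpha_i$, so this pair equals
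\[
\bigl(h_i^n(Z_i^\infty),h_j^n(Z_j^\infty)\bigr)\quad\text{or}\quad\bigl(h_i^n(Z_i^\infty),h_j^n(X_j)\bigr).
\]
The laws of these two pairs do not depend on $\tau$, since $X_j$ is uniform and independent of $Z^\infty$. A given point of the plane lies in $\Gamma_\tau^{ij}$ only for a Lebesgue null set of $\tau$. Indeed, $\tau_i$ determines $y$, and then at most one $\tau_j$ is possible. The membership relation is jointly Borel in the point and in $\tau$. By Fubini's theorem, for almost every $\tau$ both pairs avoid $\Gamma_\tau^{ij}$ almost surely. There are countably many triples $(i,j,n)$, so almost every $\tau$ works for all of them. We take $C=C_\tau$ for such a $\tau$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $d\geqslant2$, let the generators satisfy {\rm\textbf{(G1)}--\textbf{(G3)}}, and let $T$ be the RMM transformation or, more generally, any transformation \eqref{eq:T}. Then $T^nC$ converges to the copula \eqref{eq:limit} in total variation, uniformly in $C$. For every $n\geqslant1$,
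\[
\tfrac14A_n\leqslant\Delta_n^\infty\leqslant d\,A_n\qquad\text{and}\qquad\tfrac18B_n\leqslant\Delta_n^\TV\leqslant2d\,B_n.
\]
There is a single copula $C$ with $\TV(T^nC,\overline C)\geqslant B_n/8$ for all $n\geqslant1$.
\end{theorem}

\begin{proof}
The lower bounds and the last sentence are Lemmas \ref{lem:lowersup} and \ref{lem:lowertv}. By Proposition \ref{prop:limit}, we have $\overline C=T^n\overline C$, and Lemma \ref{lem:coupling} applies to the pair $C,\overline C$. So \eqref{eq:Tn} gives
\[
|T^nC(u)-\overline C(u)|=|C(h^n(u))-\overline C(h^n(u))|\,H_n(u)\leqslant d\,A_n.
\]

Next fix a Borel set $G$ and condition on $Z^n=z$. By \eqref{eq:rep}, the vector $Y^n$ is then a function of $X\vee h^n(z)$, and this function does not depend on the starting copula. By Lemma \ref{lem:coupling}, the conditional probabilities of $Y^n\in G$ for the starting copulas $C$ and $\overline C$ differ by at most $2d\,m(h^n(z))$. Integration in $z$ gives $\TV(T^nC,\overline C)\leqslant2d\,B_n$.

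Finally, $h^n(Z^n)\to\alpha$ almost surely and $m(\alpha)=0$. Hence $B_n\to0$ by bounded convergence.
\end{proof}

In the worst case, therefore, the stronger metric costs at most a logarithm. We read $x\log(e/x)$ as $0$ at $x=0$.

\begin{corollary}\label{cor:log}
For every $n\geqslant1$,
\[
\Delta_n^\infty\leqslant\Delta_n^\TV\leqslant8d^3\,\Delta_n^\infty\log\frac e{\Delta_n^\infty}.
\]
\end{corollary}

\begin{proof}
The first inequality is clear. For $t>0$, the event $m(h^n(Z^n))\geqslant t$ is the union over $i\ne j$ of the events
\[
\{h_i^n(Z_i^n)\leqslant\alpha_i-t,\ h_j^n(Z_j^n)\leqslant1-t\}.
\]
Each of them is empty or has the form $\{Z^n\leqslant u\}$ with $m(h^n(u))\geqslant t$. Its probability is thus at most $\min\{1,A_n/t\}$. Integration over $t\in(0,1)$ gives $B_n\leqslant d^2\psi(A_n)$, where $\psi(x)=x\log(e/x)$. Since $\psi$ is increasing on $[0,1]$, we have $\psi(A_n)\leqslant4\psi(A_n/4)\leqslant4\psi(\Delta_n^\infty)$. Now use $\Delta_n^\TV\leqslant2d\,B_n$.
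\end{proof}

Below, $x_n\asymp y_n$ means that each sequence is at most a constant multiple of the other for large $n$. The constants may depend on $T$.

\begin{example}
\begin{description}
\item[(a)] The logarithm in Corollary \ref{cor:log} is needed. Let $d=2$, $0<\lambda<1$, $h_1(t)=t/(\lambda+(1-\lambda)t)$ and $f_2\equiv0$. Then $\Delta_n^\infty\asymp\lambda^n$ and $\Delta_n^\TV\asymp n\lambda^n$.
\item[(b)] The constants in both upper bounds of Theorem \ref{thm:main} must grow linearly with $d$.
\end{description}
\end{example}

\begin{proof}
\textbf{(a)} Put $L=\lambda^n$. Then $H_n(u)=L+(1-L)u_1$, $Z_2^n=0$, and $1-h_1^n(u_1)=L(1-u_1)/H_n(u)$. Hence $A_n=L$. Including the atom of mass $L$ at the origin, we get $B_n=L\log(1/L)/(1-L)$.

\textbf{(b)} Let $f_i(t)=(1-t)/2$ for all $i$ and $t>0$. Then $1-h_i^n(t)=2^{-n}(1-t)$, so $A_n,B_n\leqslant2^{-n}$. At $u=(\frac34,\dots,\frac34)$, the value $H_n(u)$ equals that of the $(1,d)$-margin of $H_n$. This is at least $\frac34+\frac34-1=\frac12$ by Lemma \ref{lem:gen} and the Fr\'echet--Hoeffding bound. The comonotone and product copulas have the same limit. Their iterates at $u$ differ by at least $(x-x^d)/2$, where $x=1-2^{-n-2}$. Therefore
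\[
\liminf_n2^n\Delta_n^\TV\geqslant\liminf_n2^n\Delta_n^\infty\geqslant(d-1)/16.\qedhere
\]
\end{proof}

\section{Speed of the iteration}\label{sec:speed}

In this section we evaluate the bounds under the following assumption.
\begin{description}
\item[(G4)] For every $i$ with $\alpha_i>0$, the generator $f_i$ has a left derivative at $\alpha_i$.
\end{description}
For such indices put
\[
\lambda_i=\lim_{t\uparrow\alpha_i}\frac{\alpha_i-h_i(t)}{\alpha_i-t}\in[0,1],\qquad q_i=s_i(0)=\frac1{1+f_i^*(0+)}\in[0,1).
\]
Let $D_{ij}$ be the $(i,j)$-margin of $D$, and put $\theta_{ij}=D_{ij}(q_i,q_j)$. In the RMM case, $\theta_{ij}=(q_i+q_j-1)_+$ if exactly one of $i,j$ is at most $p$, and $\theta_{ij}=\min\{q_i,q_j\}$ otherwise.

For $0\leqslant\lambda<\mu\leqslant1$ and $0\leqslant q\leqslant1$ define
\[
\Lambda(\lambda,\mu,q)=\max\{\lambda,\ \mu q^{1-\kappa}\},\qquad\kappa=\frac{\log\mu}{\log\lambda}\in[0,1),
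\]
with $\kappa=0$ if $\lambda=0$. Put also $\Lambda(\lambda,\lambda,q)=\lambda$. The function $\Lambda$ is continuous. At points with $\lambda=\mu$ this follows from $\lambda\leqslant\Lambda\leqslant\mu$, and elsewhere from the continuity of $\kappa$.

Write $H_n^i$ and $H_n^{ij}$ for the margins of $H_n$, and put
\begin{align*}
E_n^i&=\max_t\,(\alpha_i-h_i^n(t))_+\,H_n^i(t),\\
A_n^{ij}&=\max_{t,v}\,\min\{(\alpha_i-h_i^n(t))_+,\,1-h_j^n(v)\}\,H_n^{ij}(t,v).
\end{align*}
Since $H_n$ is nondecreasing, $A_n=\max_{i\ne j}A_n^{ij}$.

\begin{lemma}\label{lem:pairs}
Assume {\rm\textbf{(G4)}}.
\begin{description}
\item[(a)] If $\alpha_i>0$, then $(E_n^i)^{1/n}\to\max\{\lambda_i,q_i\}$.
\item[(b)] If $i\ne j$, $\alpha_i=\alpha_j=1$ and $\lambda_i\leqslant\lambda_j$, then
\[
(A_n^{ij})^{1/n}\to\max\{\Lambda(\lambda_i,\lambda_j,q_i),\,\theta_{ij}\}.
\]
\end{description}
\end{lemma}

\begin{proof}
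We begin with three observations about an index $i$ with $\alpha_i>0$. First,
\begin{equation}\label{eq:orbit}
(\alpha_i-h_i^k(t))^{1/k}\to\lambda_i\qquad(0<t<\alpha_i).
\end{equation}
If the orbit never reaches $\alpha_i$, this holds because the ratios of consecutive terms $\alpha_i-h_i^k(t)$ tend to $\lambda_i$. If it does reach $\alpha_i$, then $h_i$ is constant on a left neighbourhood of $\alpha_i$, and $\lambda_i=0$.

Second, if $q_i>0$, then $h_i(0)=0$, so every $h_i^k$ maps $[0,1]$ onto itself.

Third, fix $\varepsilon>0$, and put $\lambda_i'=\min\{1,\lambda_i+\varepsilon\}$ and $q_i'=\min\{1,q_i+\varepsilon\}$. Choose $\eta_i\in(0,\alpha_i)$ with $s_i(\eta_i)\leqslant q_i'$. By \eqref{eq:orbit} there is $K\geqslant1$, common to all $i$, with $\alpha_i-h_i^k(\eta_i)\leqslant K(\lambda_i')^k$ for all $k\geqslant0$. Given $t$ and $n$, let $n_i$ be the number of $k\in\{0,\dots,n-1\}$ with $h_i^k(t)<\eta_i$. As the orbit is nondecreasing,
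\begin{equation}\label{eq:phases}
s_i(h_i^k(t))\leqslant q_i'\quad(k<n_i),\qquad(\alpha_i-h_i^n(t))_+\leqslant K(\lambda_i')^{n-n_i}.
\end{equation}

\textbf{(a)} By \eqref{eq:phases}, $E_n^i\leqslant K\max\{\lambda_i',q_i'\}^n$, and we let $\varepsilon\to0$. For the lower bound, the choice $t=\alpha_i/2$ has $H_n^i(t)\geqslant1/2$ and gives the rate $\lambda_i$ by \eqref{eq:orbit}. If $q_i>0$, a point $t$ with $h_i^n(t)=\alpha_i/2$ gives $E_n^i\geqslant q_i^n\alpha_i/2$.

\textbf{(b)} We may take $(i,j)=(1,2)$. Put
\[
\theta'=D_{12}(q_1',q_2'),\qquad\Lambda'=\Lambda(\lambda_1',\lambda_2',q_1').
\]
Define $n_1$ from $t$ and $n_2$ from $v$ as above. If $n_1\leqslant n_2$, then by \eqref{eq:phases} the expression maximized in $A_n^{12}$ is at most $K(\theta')^{n_1}(\lambda_1')^{n-n_1}$. If $n_1>n_2$, put $y=(n_1-n_2)/(n-n_2)\in(0,1]$. The expression is then at most
\[
K(\theta')^{n_2}\Bigl[(q_1')^y\min\{(\lambda_1')^{1-y},\lambda_2'\}\Bigr]^{n-n_2}.
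\]

The bracket is at most $\Lambda'$. This is clear if $\lambda_1'=\lambda_2'$. Otherwise let $\kappa'=\log\lambda_2'/\log\lambda_1'$. For $y\geqslant1-\kappa'$, the bracket is at most $\lambda_2'(q_1')^{1-\kappa'}$. On $[0,1-\kappa']$, the monotone function $(q_1')^y(\lambda_1')^{1-y}$ lies between its endpoint values $\lambda_1'$ and $\lambda_2'(q_1')^{1-\kappa'}$. Hence $A_n^{12}\leqslant K\max\{\Lambda',\theta'\}^n$. Letting $\varepsilon\to0$ proves the upper bound.

For the lower bound we make three choices of $(t,v)$.

\emph{The rate $\lambda_1$.} Take $t=v=3/4$. Then $H_n^{12}(t,v)\geqslant H_n^1(t)+H_n^2(v)-1\geqslant1/2$, and \eqref{eq:orbit} applies.

\emph{The rate $\theta_{12}$.} If $\theta_{12}>0$, then $q_1,q_2>0$. Take $t,v$ with $h_1^n(t)=h_2^n(v)=1/2$. Every factor of $H_n^{12}$ is at least $\theta_{12}$, so $A_n^{12}\geqslant\theta_{12}^n/2$.

\emph{The rate $\lambda_2q_1^{1-\kappa}$.} Here we may assume that $\lambda_1<\lambda_2$ and $q_1>0$. Put $l=\lfloor\kappa n\rfloor$. Take $v=e^{-q_1/2}$, and take $t$ with $h_1^{n-l}(t)=1/2$. Lemma \ref{lem:gen} gives $t\geqslant q_1^{n-l}/2$. Write $x_k=s_1(h_1^k(t))\geqslant q_1$ and $y_k=s_2(h_2^k(v))$. Then
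\[
\sum_{k\geqslant0}(1-y_k)\leqslant-\log\prod_{k\geqslant0}y_k=-\log v=\frac{q_1}2
\]
and
\[
D_{12}(x_k,y_k)\geqslant x_k+y_k-1\geqslant x_k\Bigl(1-\frac{1-y_k}{q_1}\Bigr).
\]
Multiplying these inequalities gives
\[
H_n^{12}(t,v)\geqslant\tfrac12\prod_{k<n}x_k\geqslant\tfrac t2\geqslant\tfrac14q_1^{n-l}.
\]
By \eqref{eq:orbit}, $(1-h_2^n(v))^{1/n}\to\lambda_2$. The $n$-th root of $1-h_1^n(t)=1-h_1^l(1/2)$ tends to $\lambda_1^\kappa=\lambda_2$ if $\kappa>0$, and to $1$ if $\kappa=0$. Thus $\liminf_n(A_n^{12})^{1/n}\geqslant\lambda_2q_1^{1-\kappa}$.
\end{proof}

\begin{theorem}\label{thm:rate}
Assume {\rm\textbf{(G1)}--\textbf{(G4)}}. Then $(\Delta_n^\infty)^{1/n}$ and $(\Delta_n^\TV)^{1/n}$ converge to the same number $r$, given as follows.
\begin{description}
\item[(a)] If all $\alpha_i=1$, then
\[
r=\max_{i\ne j,\ \lambda_i\leqslant\lambda_j}\ \max\{\Lambda(\lambda_i,\lambda_j,q_i),\,\theta_{ij}\}.
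\]
In particular, $r<1$ if and only if at most one $\lambda_i$ equals $1$.
\item[(b)] Otherwise let $I$ be the set of $i$ such that $\alpha_i>0$ and $\alpha_j<1$ for some $j\ne i$. Then
\[
r=\max_{i\in I}\max\{\lambda_i,q_i\},
\]
with $r=0$ if $I$ is empty.
\end{description}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main} and Corollary \ref{cor:log}, it suffices to show that $A_n^{1/n}\to r$. In case \textbf{(a)} we have $A_n^{ij}=A_n^{ji}$, so Lemma \ref{lem:pairs}\textbf{(b)} gives the formula. The criterion for $r<1$ follows from $\theta_{ij}\leqslant q_i<1$.

In case \textbf{(b)}, note that always $A_n^{ij}\leqslant E_n^i$, and that $E_n^i=0$ if $\alpha_i=0$. If $\alpha_i>0$ and $i\notin I$, then $i$ is the only index with $\alpha_i<1$. Every $j\ne i$ then lies in $I$ and has $\alpha_j=1$, so $A_n^{ij}\leqslant E_n^j$. Conversely, if $j\ne i$ and $\alpha_j<1$, the choice $v=\alpha_j$ gives $A_n^{ij}\geqslant(1-\alpha_j)E_n^i$. Hence $A_n\asymp\max_{i\in I}E_n^i$, and Lemma \ref{lem:pairs}\textbf{(a)} completes the proof.
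\end{proof}

When $r=1$, a single orbit determines the order of both errors.

\begin{theorem}\label{thm:slow}
Assume {\rm\textbf{(G1)}--\textbf{(G4)}} and $r=1$. Then
\[
\Delta_n^\infty\asymp\Delta_n^\TV\asymp m(h^n(\alpha/2)).
\]
\end{theorem}

\begin{proof}
Put $w=\alpha/2$, $e_{i,n}=\alpha_i-h_i^n(w_i)$ and
\[
m_n=m(h^n(w))=\max_{i\ne j}\min\{e_{i,n},\,1-\alpha_j+e_{j,n}\}.
\]
Call a positive sequence \emph{slow} if the ratios of its consecutive terms tend to $1$. By \textbf{(G4)}, each of the minima above is either slow or exponentially small. Since $r=1$, Theorem \ref{thm:rate} shows that at least one is slow. Hence $(m_n)$ is slow.

The margins of $H_\infty$ at $h^k(w)$ tend to $1$ as $k\to\infty$. So we can fix $k$ with $H_\infty(h^k(w))\geqslant1/2$. Then $A_n\geqslant m_{n+k}/2\asymp m_n$.

For the upper bound, let $c=\max\{s_i(w_i):\alpha_i>0\}\in(0,1)$, and let $0\leqslant k\leqslant n$. The event $h_i^k(Z_i^n)<w_i$ is empty, or is contained in $\{Z_i^n\leqslant t\}$ for some $t$ with $h_i^k(t)=w_i>0$. In the latter case the first $k$ factors of $H_n^i(t)$ are at most $c$. Thus
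\[
\PP\bigl(h^k(Z^n)\not\geqslant w\bigr)\leqslant dc^k.
\]
If $h^k(Z^n)\geqslant w$, then $m(h^n(Z^n))\leqslant m_{n-k}$. Splitting according to the first such $k$ gives
\[
B_n\leqslant m_n+d\sum_{k=1}^nc^{k-1}m_{n-k}+dc^n.
\]
As $(m_n)$ is slow, there is $K$ with $m_{n-k}\leqslant Kc^{-k/2}m_n$ for all $k\leqslant n$. Hence $B_n=O(m_n)$. The claim follows from Theorem \ref{thm:main} and $\Delta_n^\infty\leqslant\Delta_n^\TV$.
\end{proof}

The first three examples below are bivariate. They show that each of the three rates in Lemma \ref{lem:pairs}\textbf{(b)} can strictly exceed the others.

\begin{example}
\begin{description}
\item[(a)] Let $f_1(t)=t^{1-a}-t$ and $f_2(t)=t^{1-b}-t$ with $0<a,b<1$, as in \cite[Tables 1 and 2]{KKMO}. Then $r=1-\max\{a,b\}$, and $\Delta_n^\TV\leqslant4r^n$ for all $n\geqslant1$.
\item[(b)] Let $f_1(t)=t(1-t)$ and $f_2(t)=t(1-t)/2$, as in \cite[Figure 1]{KKMO}. Then $r=1/4$.
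\item[(c)] Let $f_1(t)=f_2(t)=\min\{t/2,1-t\}$. Then $r=1/3$.
\item[(d)] In any dimension let $f_i(t)=t(1-t)^{1+\gamma_i}$ with $\gamma_i>0$. Then $\Delta_n^\infty\asymp\Delta_n^\TV\asymp n^{-1/\gamma}$, where $\gamma$ is the second largest of the $\gamma_i$, counted with multiplicity.
\end{description}
\end{example}

\begin{proof}
In all four cases every $\alpha_i$ equals $1$.

In \textbf{(a)} we have $\lambda_1=1-a$, $\lambda_2=1-b$ and $q_1=q_2=0$. With $L=\lambda_i^n$, the variable $h_i^n(Z_i^n)$ has d.f.\ $x^{1/L-1}$. So $B_n\leqslant\EE(1-h_i^n(Z_i^n))=\lambda_i^n$ for $i=1,2$.

In \textbf{(b)} we have $\lambda_1=0$, $\lambda_2=q_1=1/2$ and $q_2=2/3$. Thus $\theta_{12}=1/6$ and $\Lambda(\lambda_1,\lambda_2,q_1)=1/4$.

In \textbf{(c)} we have $\lambda_1=\lambda_2=0$ and $q_1=q_2=2/3$, so $r=\theta_{12}=1/3$.

In \textbf{(d)} all $\lambda_i=1$, and $e_{i,n+1}=e_{i,n}-(1-e_{i,n})e_{i,n}^{1+\gamma_i}$. Hence $e_{i,n+1}^{-\gamma_i}-e_{i,n}^{-\gamma_i}\to\gamma_i$ and $e_{i,n}\asymp n^{-1/\gamma_i}$. Now apply Theorem \ref{thm:slow}.
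\end{proof}

\textbf{Remark.} The numerical experiment in \cite[Section 4]{KKMO} suggested that large parameters in \textbf{(a)} speed up the convergence. Part \textbf{(a)} confirms this, and shows that one large parameter is enough.\qed

\section{Passing to the limit: densities, conditional laws and maxmin copulas}\label{sec:properties}

Condition \textbf{(G4)} is no longer assumed. We first record two consequences that uniform convergence alone cannot give.

\begin{corollary}\label{cor:parts}
Let $C$ be any $d$-copula.
\begin{description}
\item[(a)] The densities of the absolutely continuous parts of $T^nC$ and $\overline C$ are at $L^1$-distance at most $4d\,B_n$. The masses of their singular parts differ by at most $2d\,B_n$.
\item[(b)] Let $K_n(t,\cdot)$ and $\overline K(t,\cdot)$ be the conditional laws of the last $d-1$ coordinates, given that the first equals $t$, under $T^nC$ and $\overline C$. For almost every $t$, $K_n(t,\cdot)\to\overline K(t,\cdot)$ in total variation.
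\end{description}
\end{corollary}

\begin{proof}
\textbf{(a)} Take a Lebesgue null set that carries both singular parts. Apply Theorem \ref{thm:main} to this set and to the Borel subsets of its complement.

\textbf{(b)} By Proposition \ref{prop:limit}, the events $\Omega_n=\{Y^k=\overline Y\text{ for all }k\geqslant n\}$ increase to an event of probability one. So the measures $\PP(\{\overline Y\in\cdot\}\cap\Omega_n)$ have densities $g_n\uparrow1$ with respect to $\mu_{\overline C}$. The $n$-th of these measures is also bounded above by $\mu_{T^nC}$. Both copulas have a uniform first margin, so for almost every $t$ and all $n$,
\[
K_n(t,dy)\geqslant g_n(t,y)\,\overline K(t,dy).
\]
The total variation distance of the two conditional laws is therefore at most $\int(1-g_n(t,y))\,\overline K(t,dy)$. This tends to $0$ for almost every $t$.
\end{proof}

For $d=2$, part \textbf{(b)} implies weak conditional convergence in the sense of \cite{KaFuTr}.

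Finally, let $C^\sigma$ be the copula obtained from $C$ by the flips $u_j\mapsto1-u_j$, $j>p$. By the construction in \cite[Sections 2 and 6]{KKMO}, the maxmin transformation of \cite{DuOmOrRu} is $C\mapsto(T(C^\sigma))^\sigma$, where $T$ is the RMM transformation. The next result strengthens \cite[Theorem 10]{KKMO} and extends it to every dimension.

\begin{corollary}\label{cor:maxmin}
The maxmin iterates of a $d$-copula $C$ converge to $(\overline{C^\sigma})^\sigma$ in total variation, uniformly in $C$. Their worst-case error after $n$ steps equals $\Delta_n^\TV$ in total variation, and is within a factor $2^{d-p}$ of $\Delta_n^\infty$ in the uniform metric. In particular, under their respective hypotheses, Theorems \ref{thm:rate} and \ref{thm:slow} hold for the maxmin iteration as well.
\end{corollary}

\begin{proof}
The flip is a Borel involution of the cube. So the $n$-th maxmin iterate is $(T^n(C^\sigma))^\sigma$, and total variation distances are preserved. Each value of $C^\sigma$ is a signed sum of $2^{d-p}$ values of $C$, and conversely. This gives the comparison in the uniform metric.
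\end{proof}

\end{document}
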